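# Best-response Dynamics on Series-parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a symmetric congestion game on an extension-parallel network, one best response per player produces a pure Nash equilibrium. The reason is M-convexity of the potential. We study what remains of this on series-parallel networks, for unweighted players and nondecreasing costs. First, polynomial convergence fails. On two parallel chains of three-arc bundles there are games with $O(L^2)$ arcs and $O(L^3)$ players that admit $2^L$ successive best responses, each unique and strictly improving. Second, a short sequence always exists. On every series-parallel network with $m$ arcs, any configuration of $n$ players can be led to an equilibrium by at most $nm^2$ suitably chosen improving moves. It can also be led there by at most $3mn^{2+\log_2 m}$ suitably chosen best responses, where a player may switch between equally cheap paths. Third, for generic costs on parallel joins of series joins of extension-parallel networks, any $2n$ passes through the players reach an equilibrium.

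*Keywords:* Congestion games, best-response dynamics, series-parallel networks, M-convex function

## 1. Introduction

Best-response dynamics in a congestion game reaches a pure Nash equilibrium [10], but its speed depends on the strategy sets. It is polynomial for singletons [8] and for matroids [1]. For symmetric games on extension-parallel networks [7], Fotakis [3] proved that $n$ players need only $n$ steps. Fujishige, Goemans, Harks, Peis, and Zenklusen [6] traced this to M-convexity of the potential. On general networks an equilibrium of a symmetric game can still be computed by a minimum cost flow [2]. However, Ackermann, Röglin, and Vöcking [1] constructed initial configurations from which every best-response sequence is exponentially long.

Series-parallel networks lie between these two cases. Fotakis, Kontogiannis, and Spirakis [5] showed that players who enter an empty series-parallel network one by one, each on a cheapest path, form an equilibrium. For weighted players there are series-parallel instances in which every best-response sequence is exponentially long [4]. For unweighted players and an arbitrary initial configuration, we know of no earlier superpolynomial lower bound. Nor do we know of a subexponential upper bound, even when the order of the players may be chosen.

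In this paper we prove both kinds of bounds. The longest best-response sequence can have length $2^{\Omega(\sqrt m)}$ and $2^{\Omega(n^{1/3})}$, where $m$ is the number of arcs. This already happens on a cycle whose edges are replaced by three parallel arcs. On the other hand, on every series-parallel network the shortest improving sequence to an equilibrium has polynomial length. The shortest best-response sequence has at most quasi-polynomial length, if switches between equally cheap paths are allowed. Hence the phenomenon found in [1, 4] does not occur here. We also show that, for generic costs, M-convexity gives convergence in $2n$ passes on a class of networks that includes those of our lower bound.

Sections 2 and 3 contain definitions and basic properties. The lower bound is proved in Section 4, and the short sequences are constructed in Section 5. Section 6 treats passes.

## 2. Congestion Games

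Let $G$ be a directed network with $m$ arcs, a source $s$, and a sink $t$. A *path* always means an $st$-path. Each arc $a$ has a nondecreasing cost function $c_a:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $c_a(0)=0$, and each of $n$ players chooses a path.

A *configuration* is a multiset $x$ of paths, where we allow any number $|x|$ of players. We write $x(P)$ for the multiplicity of $P$, and $x+P$ and $x-P$ for the results of adding and removing one copy. The *load* $\nu_x(a)$ is the number of players using $a$. Put

$$
\ell_x(P)=\sum_{a\in P}c_a(\nu_x(a)+1),\qquad \lambda(x)=\min_P \ell_x(P). \tag{1}
$$

We call $\lambda(x)$ the *entry price*, and a path attaining it is *cheapest for $x$*. Adding a path never lowers the entry price.

A player on $P$ pays $\ell_{x-P}(P)=\Phi(x)-\Phi(x-P)$, where

$$
\Phi(x)=\sum_a\sum_{k=1}^{\nu_x(a)}c_a(k)
$$

is Rosenthal's potential [10]. Let $\mu(x)$ be the largest payment of a player, with $\mu(x)=0$ for empty $x$.

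A change of path is *improving* if it strictly lowers the mover's payment. As in [6], a *best response* of a player on $P$ is any path that is cheapest for $x-P$, possibly $P$ itself. A configuration is an *equilibrium* if every player uses a best response. For a player on $P$ who uses a best response,

$$
\ell_{x-P}(P)=\lambda(x-P)\le\lambda(x). \tag{2}
$$

In particular, $\mu(x)\le\lambda(x)$ at every equilibrium.

A game is *generic* if any two configurations with the same number $k\le n$ of players and different loads have different potentials. In a generic game best responses are unique, so every best response that changes the configuration is improving.

## 3. Series-parallel Networks

A network is *series-parallel* if it is a single arc or arises from two series-parallel networks $K_1,K_2$ by one of two operations.

1. (series join): The sink of one is identified with the source of the other.
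2. (parallel join): The two sources are identified, and so are the two sinks.

It is *extension-parallel* if it can be built so that one part of every series join is a single arc. We fix a construction of each network $K$, and $p(K)$ denotes the number of parallel joins in it. This is less than the number of arcs.

A configuration $x$ of a join induces configurations $x_1,x_2$ of its parts. For a series join, $\lambda(x)=\lambda(x_1)+\lambda(x_2)$, and a best response consists of a best response in each part. So $x$ is an equilibrium exactly when $x_1$ and $x_2$ are. For a parallel join, $\lambda(x)=\min\{\lambda(x_1),\lambda(x_2)\}$, and $x$ is an equilibrium exactly when $x_1$ and $x_2$ are equilibria and

$$
\mu(x_1)\le\lambda(x_2),\qquad \mu(x_2)\le\lambda(x_1). \tag{3}
$$

The following lemma is the argument of [5], applied to an arbitrary equilibrium.

**Lemma 1.** *Let $x$ be an equilibrium of a series-parallel network and let $T$ be cheapest for $x$. Then $x+T$ is an equilibrium and $\mu(x+T)=\lambda(x)$.*

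(Proof) We use induction on the construction. The case of an arc is clear, and for a series join we apply the hypothesis to both parts. For a parallel join, let $T$ lie in $K_1$. Then $x_1+T$ is an equilibrium with $\mu(x_1+T)=\lambda(x_1)=\lambda(x)\le\lambda(x_2)$. Moreover $\mu(x_2)\le\lambda(x_1)\le\lambda(x_1+T)$. Both assertions follow. □

**Lemma 2.** *On a series-parallel network a best response never lowers the entry price.*

(Proof) Induction handles an arc, a series join, and a player who stays in one part of a parallel join. Suppose that a player moves from $P$ in $K_1$ to $T$ in $K_2$. Since $T$ is a best response, $\lambda(x_1-P)\ge\lambda(x_2)\ge\lambda(x)$. Also $\lambda(x_2+T)\ge\lambda(x_2)\ge\lambda(x)$. □

We shall use M-convexity in the following form. The first assertion is [6, Lemma 4]. The second follows from it by the optimality criterion for M-convex functions [9].

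**Proposition 3.** *On an extension-parallel network, let $|x|=|y|$ and $x(P)>y(P)$. Then there is a path $Q$ with $x(Q)<y(Q)$ and*

$$
\Phi(x)+\Phi(y)\ge\Phi(x-P+Q)+\Phi(y+P-Q). \tag{4}
$$

*The equilibria with $k$ players are exactly the minimizers of $\Phi$ among configurations with $k$ players.*

## 4. Exponentially Long Best-response Sequences

A *bundle* is a set of parallel arcs, and a *chain* is a series join of bundles. On a single chain one best response per player suffices, since the result of [3] applies to each bundle. Two chains behave very differently.

**Theorem 4.** *For every integer $L\ge1$ there is a symmetric game with $O(L^3)$ players on a parallel join of two chains that admits a sequence of at least $2^L$ best responses, each unique and improving. Every bundle has three arcs, there are $144L^2$ arcs in all, and the costs are integers with $O(L\log L)$ bits.*

The game simulates a binary counter. Some players stay in one chain and can raise the price of a bundle. This drives other players across to the second chain. A suitable series of such crossings makes all cheaper bundles ready to be raised again.

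Put

$$
q=24L,\quad b=qL,\quad R=4L+1,\quad \theta_j=2L+2j,\quad w_j=(3b)^j,\quad C=w_L+4 .
$$

Each chain has $b$ bundles, namely $q$ of each *level* $j=1,\dots,L$. A bundle of level $j$ has arcs $e,g,z$ with the following costs at load $k\ge1$:

$$
c_e(k)=C+\begin{cases}0&(k\le\theta_j)\\ w_j&(k=\theta_j+1)\\ w_j+2&(k\ge\theta_j+2),\end{cases}
\qquad
c_g(k)=C+\begin{cases}w_j+1&(k\le R)\\ w_j+3&(k>R),\end{cases}
$$

$$
c_z(k)=\begin{cases}0&(k\le(b-1)R)\\ 2C&(k>(b-1)R).\end{cases}
$$

Each bundle has $R$ players called its *residents*. There are $4L$ further players, the *commuters* $1,\dots,4L$. The *home* of the odd commuters is one chain, and that of the even commuters is the other. These names only describe the initial configuration, and all players have the same strategy set.

Call a configuration *regular* if the following hold.

- Every resident uses $e$ or $g$ in its own bundle, and $z$ in all other bundles of that chain.
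- Commuters use no arc $z$.
- No arc $g$ has load above $R$.

We start with all residents on $g$ in their own bundles and all commuters at home on the arcs $e$.

Best responses preserve regularity. Indeed, $e$ and $g$ always cost at least $C$ and less than $2C$. An arc $z$ costs $0$ to its $(b-1)R$ users and $2C$ to anybody else. So a resident pays less than $2C$ in its own chain and would pay at least $bC$ in the other. Overloading $g$ is always worse than using $e$. (Saturated arcs are used in a similar way to fix the roles of players in [1].) Since $e$ and $g$ have no cost value in common, each player has a unique cheapest path within the chain it selects.

The *price* of a bundle for a commuter is the least cost at which that commuter can traverse it, given the other players, minus $C$. At level $j$ the price lies in $[0,w_j+2]$. The chains have equal length, so a commuter compares them by their sums of prices.

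A bundle is *charged* if all its residents use $g$. All commuters in its chain then use $e$, and moves of commuters keep it charged. We use two operations on a bundle of level $j$.

- **Raising.** While $e$ has load at most $\theta_j$, move a resident from $g$ to $e$. Such a resident exists because $R\ge\theta_j+1$. Its cost falls from $C+w_j+1$ to at most $C+w_j$. Afterwards $e$ has load at least $\theta_j+1$, so the price is at least $w_j$ for every commuter.

- **Refilling,** allowed when the chain contains at least $\theta_j+1$ commuters. While $g$ has load less than $R$, move a resident from $e$ to $g$. Such a resident exists, and $e$ has load at least $R+\theta_j+1-(R-1)=\theta_j+2$. So its cost falls from $C+w_j+2$ to $C+w_j+1$. Afterwards $g$ has load $R$.

All these moves are unique, improving best responses.

We mark each bundle as *fresh* or *spent*, and initially all are fresh. The following invariant will hold before and after each procedure below.

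**(I)** Fresh bundles are charged, and at each level the two chains have equally many spent bundles.

Let $S_r=\{1,\dots,4r\}$. If all commuters outside $S_r$ are at home, each chain contains at most $(2L-2r)+4r=\theta_r$ commuters.

**Procedure(Cross $r,i$)**

1. Let $X$ be the chain of commuter $i$ and $Y$ the other chain. Mark a fresh bundle of level $r$ in $X$ as spent.
2. Raise every spent bundle of level at least $r$ in $X$.
3. Let $i$ play a best response.
4. Mark a fresh bundle of level $r$ in $Y$ as spent.

**Lemma 5.** *Suppose that (I) holds, $i\in S_r$, all commuters outside $S_r$ are at home, and each chain has a fresh bundle of level $r$. Then the best response in Step 3 is unique and improving and takes $i$ to $Y$. Moreover, (I) is preserved.*

(Proof) Let $s_j$ be the number of spent bundles of level $j$ in $Y$ before Step 4, and put $D=\sum_{j\ge r}s_jw_j$. After Step 2 the prices in $X$ sum to at least $D+w_r$.

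Counting $i$, the chain $Y$ would contain at most $\theta_r$ commuters. Hence its fresh bundles of level at least $r$ have price $0$. It has fewer than $b$ bundles of level below $r$. So the prices in $Y$ sum to less than

$$
D+bw_{r-1}+2b\le D+3bw_{r-1}=D+w_r .
$$

Thus $Y$ is strictly cheaper. No resident of a fresh bundle has moved, and Step 4 restores the equality of marks. □

**Procedure(Reset $r$)**

1. For each of the two chains $X$ in turn, do the following.
   - (a) Apply Cross $r,i$ to the $2r$ commuters $i\in S_r$ whose home is not $X$.
   - (b) For each $i\in S_r$ in turn, apply Cross $r,i$, refill all bundles of level below $r$ in $X$, and apply Cross $r,i$ again.
   - (c) Apply Cross $r,i$ to the commuters of (a), which takes them home.
2. Mark all bundles of level below $r$ as fresh.

**Lemma 6.** *Suppose that (I) holds, all commuters are at home, and all bundles of level $r$ are fresh. Suppose also that the commuters outside $S_r$ use $e$ in all bundles of level below $r$ in their chains. Then Reset $r$ can be carried out, preserves (I), and ends with all commuters at home.*

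(Proof) There are $2(2r+8r+2r)=24r\le q$ crossings, so the fresh bundles of level $r$ suffice and Lemma 5 applies throughout.

After (a), the chain $X$ contains $\theta_r$ commuters. While one of them is away in (b), it contains $\theta_r-1\ge\theta_j+1$ commuters for every $j<r$. So refilling is allowed. It does nothing to a charged bundle.

Fix a bundle of level below $r$ in $X$. When $i$ returns in (b), the arc $g$ has load $R$, so $i$ takes $e$. Hence at the end of (b) all commuters in $X$ use $e$, while $g$ has load $R$. The bundle is therefore charged. Its residents do not move during the rest of the procedure, so it remains charged. Thus Step 2 preserves (I). □

(Proof of Theorem 4) Let Run $0$ do nothing. For $r\ge1$ let Run $r$ consist of

$$
\text{Run }(r-1),\qquad \text{Reset } r,\qquad \text{Run }(r-1).
$$

We claim that Run $r$ can be carried out whenever (I) holds, all commuters are at home, and all bundles of level at most $r$ are fresh. We also claim that it preserves (I), ends with all commuters at home, moves no commuter outside $S_r$, and changes no mark above level $r$.

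We argue by induction on $r$. After the first Run $(r-1)$, all bundles of level $r$ are still fresh. The commuters outside $S_r$ have not moved since the bundles of level below $r$ were all charged, so they use $e$ there. Hence Lemma 6 applies. It leaves all bundles of level below $r$ fresh, as the second Run $(r-1)$ requires. This proves the claim.

Run $L$ can be started from the initial configuration. It contains $2^L-1$ resets, each with at least $24$ crossings. The game has $6b=144L^2$ arcs and $4L+2bR=O(L^3)$ players, and its costs are at most $2C$. □

**Remark 1.** All comparisons in the proof are strict. Add to each $c_a(k)$ with $k\ge1$ a small constant $\delta_a>0$, where $1$ and the $\delta_a$ are linearly independent over the rationals. The game becomes generic and retains the same long sequence.

## 5. Short Sequences to an Equilibrium

We first consider improving moves. The main step is to repair an equilibrium after one player has left.

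**Lemma 7.** *Let $x$ be an equilibrium of a series-parallel network $K$, and remove a player on $P$. From $x-P$, at most $p(K)$ improving moves lead to an equilibrium $y$ such that no player pays more in $y$ than in $x$, and $\lambda(y)\ge\mu(x)$.*

(Proof) For an arc take $y=x-P$. For a series join, repair one part and then the other, with each move changing the path only in that part. Then $\lambda(y)\ge\mu(x_1)+\mu(x_2)\ge\mu(x)$.

For a parallel join, let $P$ lie in $K_1$. Suppose first that $\mu(x_1)\ge\mu(x_2)$. Repair $K_1$ to obtain $y_1$, and put $y_2=x_2$. We have

$$
\mu(y_1)\le\mu(x_1)\le\lambda(y_2),\qquad \mu(y_2)\le\mu(x_1)\le\lambda(y_1).
$$

So $y$ is an equilibrium with $\lambda(y)\ge\mu(x_1)=\mu(x)$.

Suppose next that $\mu(x_2)>\mu(x_1)$. Take a player who pays $\mu(x_2)$ on a path $Q$ in $K_2$, and move it to $P$, where it pays at most $\mu(x_1)$. This move is improving and yields $x-Q$. Now the first case applies with the parts interchanged. In all we use at most $1+p(K_2)\le p(K)$ moves. □

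**Theorem 8.** *In a symmetric game with $n$ players on a series-parallel network with $m$ arcs, an equilibrium can be reached from every configuration by at most $nm^2$ improving moves.*

(Proof) We prove the bound $np(K)^2$ by induction. An arc needs no move. For a join, first bring both parts to equilibrium. This completes the case of a series join.

For a parallel join, suppose that (3) fails, say $\mu(x_1)>\lambda(x_2)$. Move a player who pays $\mu(x_1)$ to a cheapest path of $K_2$, and repair $K_1$. By Lemmas 1 and 7, the new parts $y_1,y_2$ are equilibria with

$$
\mu(y_2)=\lambda(x_2)<\mu(x_1)\le\lambda(y_1).
$$

So (3) can fail again only in the same direction. There are thus at most $n$ repetitions, each with at most $p(K)$ moves. Finally, $p(K_1)^2+p(K_2)^2+p(K)\le p(K)^2$. □

This argument does not give best responses. A player who is asked to repair a subnetwork may prefer to leave it altogether, and will also change its path elsewhere at the same time.

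To handle this, define $\rho(K)=0$ for an arc. For a join whose parts are numbered so that $\rho(K_1)\ge\rho(K_2)$, put

$$
\rho(K)=\begin{cases}\rho(K_1)&\text{(parallel join)}\\ \max\{\rho(K_1),\rho(K_2)+1\}&\text{(series join).}\end{cases}
$$

This is a variant of the Strahler number of a tree. By induction, $K$ has at least $2^{\rho(K)}$ arcs.

**Theorem 9.** *In a symmetric game with $n$ players on a series-parallel network $G$ with $m$ arcs, an equilibrium can be reached from every configuration by at most*

$$
3mn^{2+\rho(G)}\le 3mn^{2+\log_2m}
$$

*best responses. The sequence may contain switches between equally cheap paths. In a generic game it can be taken to consist of improving best responses only.*

We prove a stronger statement about a *scheduler* that plays against an adversary on a network $K$. Play starts from an arbitrary configuration with at most $n$ players, and the rules are as follows.

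- The scheduler either issues a *request* $(i,Q)$, where $Q$ is a best response of player $i$, or *rests*. It may rest only at an equilibrium.
- The adversary answers a request either by moving $i$ to $Q$ or by deleting $i$.
- During a rest the adversary may delete any player. The rest lasts until this happens.

Let $W(K)$ be the least worst-case total number of requests that a scheduler can guarantee.

Call a scheduler *tolerant* if, during a rest, the adversary may also insert new players on cheapest paths and the scheduler keeps resting. Each insertion turns out to cost at most one request.

**Lemma 10.** *For every series-parallel network $K$ there is a tolerant scheduler that issues at most $W(K)+I$ requests, where $I$ is the number of insertions.*

(Proof) We run an optimal scheduler and hide the insertions from it. Players on the same path are interchangeable, so we need only track multisets of paths.

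Let $x^{(0)}$ be the configuration known to the optimal scheduler. We keep a stack of paths $T_1,\dots,T_h$ such that $T_j$ is cheapest for $x^{(j-1)}$, where $x^{(j)}=x^{(j-1)}+T_j$. While the optimal scheduler is active, the stack is empty and we relay its requests and their answers. While it rests, all $x^{(j)}$ are equilibria by Lemma 1, and we rest at $x^{(h)}$. An inserted path is pushed onto the stack.

A deletion during a rest produces $x^{(h)}-P$ for some $P$ in $x^{(h)}$. There are three cases.

1. If $h=0$, we report the deletion to the optimal scheduler.
2. If $h\ge1$ and $P=T_h$, we pop $T_h$ and rest at $x^{(h-1)}$.
3. Otherwise $P$ belongs to the equilibrium $x^{(h-1)}$, so it is cheapest for $x^{(h-1)}-P$. We request a player on $T_h$ to move to $P$, which is therefore a best response, and we pop $T_h$. If the player moves, the configuration is $x^{(h-1)}$ and we rest. If it is deleted, the configuration is $x^{(h-1)}-P$ and we repeat with $h-1$.

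The optimal scheduler sees a legal play without insertions. Every additional request pops one inserted path. □

(Proof of Theorem 9) For an arc, $W=0$. We show that

$$
W(K)\le W(K_1)+nW(K_2)\qquad\text{for a series join,} \tag{5}
$$

$$
W(K)\le W(K_1)+W(K_2)+3n^2\qquad\text{for a parallel join.} \tag{6}
$$

Induction then gives $W(K)\le3p(K)n^{2+\rho(K)}$. The theorem follows by taking the adversary who never deletes, and by omitting steps that change nothing.

*Series join.* Run one scheduler for $K_1$ throughout. Complete each of its requests by any best response of the same player in $K_2$.

Whenever it comes to rest, start a new scheduler for $K_2$ from the current configuration. Complete each request of this scheduler by the player's current path in $K_1$. That path is a best response there, because $K_1$ is at an equilibrium. Rest when both schedulers rest.

Report every deletion to the scheduler for $K_1$, and discard the scheduler for $K_2$ at that moment. A scheduler for $K_2$ is started at most once for each number of players $1,\dots,n$. This proves (5).

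*Parallel join.* Use tolerant schedulers for both parts. The one for $K_2$ is started when the one for $K_1$ first rests. Requests are formed as follows.

- (a) Suppose that the scheduler of a part requests $(i,Q)$. If $Q$ is a best response in $K$, we relay the request and its answer. Otherwise a cheapest path of the other part is a best response in $K$, and we request that path instead. Whatever the answer, we then report to the first scheduler that $i$ was deleted.

- (b) Suppose that both schedulers rest and (3) fails. Choose a player who pays more than the entry price of the other part, and request a cheapest path of that part. This is a best response in $K$. Whatever the answer, we report to the scheduler of the player's old part that it was deleted.

- (c) If both schedulers rest and (3) holds, we rest. A deletion is reported to the part concerned.

A move from one part to the other is a *transfer*. Once both schedulers have been started, we report each transfer to the receiving scheduler as an insertion. An insertion does not end a rest, so at most one scheduler is active at any time. Hence the receiving scheduler is resting, and the insertion is legal.

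We count the transfers made after both schedulers have been started. Suppose that a player transfers from $K_1$ to $K_2$. By Lemma 1 it now pays $\mu(x_2)$. As it played a best response,

$$
\mu(x_2)\le\lambda(x_1). \tag{7}
$$

Until the adversary next deletes a player, the scheduler for $K_2$ keeps resting and (7) remains true. Indeed, best responses within $K_1$ preserve (7) by Lemma 2, further transfers to $K_2$ establish it anew, and (7) prevents rule (b) from selecting a player of $K_2$. The same holds with the parts interchanged.

So between two deletions by the adversary, all transfers have the same direction. Their total number is at most $n+(n-1)+\dots+1\le n^2$.

By Lemma 10, rule (a) issues at most $W(K_1)+W(K_2)+n^2$ requests. Each request of rule (b) ends in a transfer or in a deletion by the adversary, so there are at most $n^2+n$ of them. This proves (6). □

**Remark 2.** The bound of Theorem 9 is polynomial on every class with bounded $\rho$. The networks of Theorem 4 have $\rho=1$ when the chains are built one bundle at a time.

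## 6. Passes and M-convexity

A *pass* is a sequence of best responses in which every player responds at least once, possibly by keeping its path. The procedure analysed in [6] is a single pass. We now bound the number of passes needed on a larger class of networks.

**Theorem 11.** *Let $G$ be a parallel join of any number of branches, each a series join of extension-parallel networks. In a generic symmetric game on $G$ with $n$ players, any $2n$ consecutive passes end at an equilibrium.*

Call the extension-parallel networks in the statement *blocks*. By induction on its construction, each path of a block has an arc that lies on no other path of the block. So the loads in a block determine its configuration. By genericity, the potential of a block takes distinct values on distinct configurations with the same number $k\le n$ of players. Let $x^k$ be its unique minimizer.

Fix $M\le n$. For $x\le x^M$ with $|x|<M$, call $P$ a *hole* of $x$ if $x(P)<x^M(P)$. Put

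$$
h(x)=\max\{\Phi(x^M)-\Phi(x^M-P)\mid P\text{ is a hole of }x\}.
$$

Thus $h(x)$ is the largest payment, in $x^M$, on a hole of $x$. Removing a path from $x$ never lowers $h$.

Part (b) of the next lemma is a form of Shioura's minimizer cut property [11].

**Lemma 12.** *In a block, let $|x|<M$ and let $T$ be cheapest for $x$.*

*(a) $x^0\le x^1\le\dots\le x^n$.*

*(b) $x(T)<x^M(T)$.*

*(c) If $x\le x^M$ and $|x|\le M-2$, then $h(x+T)=h(x)$.*

(Proof) By Proposition 3, $x^k$ is the only equilibrium with $k$ players. So (a) follows from Lemma 1.

For (b), let $k=|x|+1$ and suppose that $(x+T)(T)>x^k(T)$. By (4) there is $Q\ne T$ with

$$
\Phi(x+T)+\Phi(x^k)\ge\Phi(x+Q)+\Phi(x^k+T-Q).
$$

This is impossible, since $\Phi(x+Q)\ge\Phi(x+T)$ and $x^k$ is the unique minimizer. Hence $x(T)<x^k(T)\le x^M(T)$.

For (c), regard the players of $x$ as fixed. This gives a game on the same block with potential $\Phi(x+\cdot)-\Phi(x)$, to which (a) applies. Among configurations containing $x$, the minimizers with $|x|+1$ and $M$ players are $x+T$ and $x^M$. So the minimizer $y$ with $M-1$ players satisfies $x+T\le y\le x^M$. By minimality, $y=x^M-P$ for a hole $P$ attaining $h(x)$. This $P$ is still a hole of $x+T$, which proves (c). □

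(Proof of Theorem 11) Time $\tau$ refers to the configuration after $\tau$ responses. Let $\lambda_\tau$ be the entry price of $G$ at that time. It is nondecreasing by Lemma 2.

Call a branch *settled* at time $\tau$ if its configuration is an equilibrium of the branch and none of its players pays more than $\lambda_\tau$. Its players then use their unique best responses in $G$. A settled branch stays settled, by Lemma 1 and (2) if a player enters it, and by monotonicity of $\lambda_\tau$ otherwise. It suffices to show that every branch becomes settled.

Fix a branch $H$. For $j=1,\dots,2n+1$, let $M_j$ be the largest number of players in $H$ at any time from the start of pass $j$ to the end of the run. Here the start of pass $2n+1$ means the end of the run. The sequence $M_j$ is nonincreasing and $M_1\le n$. If $M_{2n+1}=0$, then $H$ ends empty and is settled. Otherwise $M_j=M_{j+2}=M\ge1$ for some $j$. Choose a time $\tau^*$, not before the end of pass $j+1$, at which $H$ has $M$ players. We show that $H$ is settled at $\tau^*$.

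First, from the end of pass $j$ on, the configuration $x$ of each block of $H$ satisfies $x\le x^M$. To see this, take a path $P$ in use, and consider the most recent response by any of its present users. This response belongs to pass $j$ or a later one. All other present users were already on $P$, and the block held fewer than $M$ other players. Lemma 12(b) gives $x(P)\le x^M(P)$.

Consequently, whenever $H$ has $M$ players after pass $j$, every block is in its configuration $x^M$. In particular, $H$ is at an equilibrium at time $\tau^*$.

Now let $i$ be a player in $H$ at time $\tau^*$. Let its last response be the one leading to time $\tau\le\tau^*$. This response belongs to pass $j+1$ or a later one. Let $\tau'\in[\tau,\tau^*]$ be the first time at which $H$ has $M$ players.

If $\tau'=\tau$, then $i$ pays the same at $\tau$ and at $\tau^*$. By (2), this is at most $\lambda_\tau\le\lambda_{\tau^*}$.

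Suppose that $\tau'>\tau$, and fix a block. Let $y$ be the configuration of the other players in this block when $i$ responds. The path chosen by $i$ is a hole of $y$, so at time $\tau^*$ player $i$ pays at most $h(y)$ in this block.

View each response as a removal followed by an insertion on a cheapest path. From the insertion of $i$ up to time $\tau'-1$, every insertion into the block is made into a configuration with at most $M-2$ players. By Lemma 12(c), $h$ never decreases during this period. The player whose response leads to time $\tau'$ fills the only remaining hole, and so pays at least $h(y)$ in this block.

Summing over the blocks, $i$ pays at time $\tau^*$ no more than that player paid at time $\tau'$. By (2), this is at most $\lambda_{\tau'}\le\lambda_{\tau^*}$. Hence $H$ is settled. □

**Remark 3.** Under the assumptions of Theorem 11, selecting the responding player uniformly at random gives an equilibrium after $O(n^2\log n)$ steps in expectation, by the coupon collector bound. The theorem covers the generic games of Remark 1. Their exponentially long sequences must therefore ignore some player for exponentially many steps.

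## 7. Concluding Remarks

Fast convergence under every order of the players ends immediately beyond the M-convex case, since two chains in parallel already admit exponentially long best-response sequences. The existence of short sequences to an equilibrium extends to all series-parallel networks.

Two questions remain open. We do not know whether the exponent in Theorem 9 can be made constant for all series-parallel networks. Nor do we know whether polynomially many passes suffice on series-parallel networks outside the class of Theorem 11.
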